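# Algebraic Ground Truth Inference for Binary Classifiers with Unknown Error Correlations

Claude

*Autonomous unpublished manuscript*

The voting frequencies of three error-independent binary classifiers determine the label prevalence and the six accuracies, up to swapping the two labels. This is Theorem 2 of the supplement to *Algebraic Ground Truth Inference for Possibly Independent Binary Classifiers via Data Moments* (Anonymous), called the source below. This paper proves that the two-point conclusion survives when the errors are correlated and we are not told which correlations are present.

The governing quantity is the Littlestone dimension $d$ of the family of nonzero correlations. **We show that $4d+3$ informative classifiers always determine the prevalence, the accuracies and all pair correlations, and that this number is optimal.** The source's theorem is the case $d=0$. As a consequence, $4\log_2(K+1)+3$ classifiers withstand $K$ correlations per label of unknown order, location and strength, and the constant 4 cannot be lowered. No genericity is assumed, and no two classifiers need be independent.

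Votes are binary throughout, but we allow $L\ge2$ true labels. The bound is then $2L(d+1)-1$. Section 1 defines the statistics. Section 2 proves uniqueness and a stable version for noisy frequencies. Section 3 builds the ensembles that give the lower bounds. Section 4 compares the results with earlier work and says what remains open.

## 1. Sample statistics and their definitions

### 1.1. Ground truth statistics

Each item has a true label $\ell\in\{1,\dots,L\}$ and receives votes $x\in\{0,1\}^n$. Let $\phi_\ell$ be the prevalence of label $\ell$, and let $\langle\cdot\rangle_\ell$ denote the average over its items. The vote rates and correlations are

$$\mu_{i,\ell}=\langle x_i\rangle_\ell,\qquad \Gamma_{S,\ell}=\Big\langle\prod_{i\in S}(x_i-\mu_{i,\ell})\Big\rangle_\ell\quad(S\subseteq[n]).$$

We call $|S|$ the order of the correlation. Always $\Gamma_{\emptyset,\ell}=1$ and $\Gamma_{\{i\},\ell}=0$.

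For two labels $\alpha,\beta$, let $x_i=1$ be a vote for $\alpha$. The source's accuracies are then $\phi_{i,\alpha}=\mu_{i,\alpha}$ and $\phi_{i,\beta}=1-\mu_{i,\beta}$. Its correlations equal ours up to sign.

### 1.2. Observable statistics

An *evaluation* is any list of complex numbers $(\phi,\mu,\Gamma)$ with $\sum_\ell\phi_\ell=1$, $\Gamma_{\emptyset,\ell}=1$ and $\Gamma_{\{i\},\ell}=0$. Its voting frequencies are

$$f_x=\sum_\ell\phi_\ell\,p_\ell(x),\qquad p_\ell(x)=\sum_{S}\Gamma_{S,\ell}\prod_{i\in S}(2x_i-1)\prod_{i\notin S}\mu_{i,\ell}^{x_i}(1-\mu_{i,\ell})^{1-x_i}.\tag{1}$$

A *test* is a product $q=\prod_{i\in Q}(x_i-c_i)$. Summing (1) against $q$, one coordinate at a time, gives

$$\langle q\rangle:=\sum_xf_x\,q(x)=\sum_\ell\phi_\ell\sum_{S\subseteq Q}\Gamma_{S,\ell}\prod_{i\in Q\setminus S}(\mu_{i,\ell}-c_i).\tag{2}$$

The same computation shows that $p_\ell$ has centered moments $\Gamma_{S,\ell}$. These moments determine a function on the cube, so the ground truth satisfies (1). This is the general polynomial system of the source's Theorem 1, in the form of Bahadur (1961).

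An evaluation is *informative* if every $\phi_\ell\ne0$ and, for each $i$, the rates $\mu_{i,1},\dots,\mu_{i,L}$ are distinct. For two labels this means $\phi_\alpha\notin\{0,1\}$ and $\phi_{i,\alpha}+\phi_{i,\beta}\neq1$. The theorem for independent trios needs this condition too.

### 1.3. The dimension of a correlation pattern

Take a complete binary tree whose internal nodes are labelled by classifiers. A set $S$ *realizes* a root-to-leaf path if it contains every classifier at which the path turns right and none at which it turns left. A family $\mathcal S$ *shatters* the tree if every path is realized by a member.

The greatest height of a shattered tree is the dimension $\operatorname{Ldim}\mathcal S$ of Littlestone (1988). We also use the *depth* $\operatorname{dep}\mathcal S=1+\operatorname{Ldim}\mathcal S$, with depth $0$ for the empty family. The *halves* $\mathcal S^{i,0}$ and $\mathcal S^{i,1}$ consist of the members that avoid and contain $i$, respectively.

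The *pattern* of label $\ell$ is $\{S:\Gamma_{S,\ell}\ne0\}$. It always contains $\emptyset$. The *dimension* of an evaluation is the largest Littlestone dimension of its patterns. Dimension $0$ is exactly sample error independence.

**Lemma 1.**

*(a) Depth does not increase on passing to a subfamily, or on deleting a classifier from every member. For nonempty $\mathcal S$, both $\log_2|\mathcal S|$ and $\max_{S\in\mathcal S}|S|$ bound $\operatorname{Ldim}\mathcal S$ from above.*

*(b) For nonempty $\mathcal S$ and any $i$, one of the two halves has smaller depth than $\mathcal S$.*

*(c) $\operatorname{dep}(\mathcal A\cup\mathcal B)\le\operatorname{dep}\mathcal A+\operatorname{dep}\mathcal B$. The inequality is strict if both families contain the set $\emptyset$.*

*Proof.* (a) A classifier that lies in no member cannot occur in a shattered tree, which gives the claim about deletion. Different paths need different members, which gives the first bound. No classifier repeats along a path of a shattered tree, so the rightmost path gives the second.

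(b) Otherwise, tallest trees for the two halves could be joined under a root labelled $i$.

(c) Induct on $\Sigma=\operatorname{dep}\mathcal A+\operatorname{dep}\mathcal B$, and let $\delta$ be the depth of the union. The claims are clear if a family is empty or $\delta=1$. Otherwise let $i$ label the root of a tallest tree for the union. Both halves of the union at $i$ have depth at least $\delta-1$. The half in which $\mathcal A$ loses depth gives $\delta-1\le\Sigma-1$.

Now suppose both families contain $\emptyset$. Either one of them loses depth in the $0$-half, where both still contain $\emptyset$, or both lose depth in the $1$-half. In each case $\delta-1\le\Sigma-2$. ∎

Thus $K$ nonzero correlations per label give $d\le\lfloor\log_2(K+1)\rfloor$, whatever their orders. Allowing in addition every correlation of order at most $r$ raises this bound by $r$.

## 2. Theorems and proofs

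**Theorem 1.** *Let $n\ge2L(d+1)-1$. Suppose two informative evaluations of dimension at most $d$ have the same voting frequencies. After a permutation of the labels, they have the same prevalences, the same vote rates, and the same correlations of every order up to $n-L(2d+1)+1$. For $L=2$, only one of the evaluations needs to be informative.*

The two evaluations may have different patterns. For $L=2$, $d=0$ and $n=3$, the theorem says that the independent system has just two complex solutions, the ground truth and its label swap. For $L=2$ and $n=43$, it tolerates any 2046 correlations per label, or all correlations up to order 10. Some restriction on the correlations is unavoidable, since every reassignment of true labels to the items solves (1).

The theorem also gives a sound independence test. Suppose a two-label ground truth is informative and has dimension at most $d$, with $n\ge4d+3$. If its frequencies admit an independent solution, then that solution has the true prevalence and accuracies up to the swap. Moreover, all true correlations of orders $2$ through $n-4d-1$ vanish.

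For the proof, we subtract the two evaluations and build a test, one classifier at a time, that removes the unwanted summands of (2).

### 2.1. Spending one classifier

A *term* $a$ consists of rates $\mu_{i,a}$ and a function $g_a$ on subsets of $[n]$, with support $\mathcal S_a$. Its value on a test is

$$h_a(q)=\sum_{S\subseteq Q}g_a(S)\prod_{i\in Q\setminus S}(\mu_{i,a}-c_i).$$

For $i\notin Q$,

$$h_a\big(q\cdot(x_i-c)\big)-h_a\big(q\cdot(x_i-c')\big)=(c'-c)\,h_a(q).\tag{3}$$

A *state* is a set $P$ of used classifiers together with a test $q$ whose index set satisfies $Q\subseteq P$. The surviving family of $a$ in this state is

$$V_a=\{S\in\mathcal S_a:\ S\cap P\subseteq Q,\ \text{ and } i\in S\text{ whenever } i\in Q\text{ and }c_i=\mu_{i,a}\}.$$

Every nonzero summand of $h_a(q)$ comes from $V_a$. A *budget* for $a$ is an integer $k_a\ge\operatorname{dep}V_a$. The term is *live* if $k_a>0$. A term that is not live has $h_a(q)=0$.

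Fix $0<\tau\le1$. Two different terms $a,b$ *collide* at $i$ if $|\mu_{i,a}-\mu_{i,b}|<\tau$. Fix also a set $U$ of one or two terms, and put $\lambda(q)=\sum_{u\in U}h_u(q)$.

**Lemma 2.** *Let $a,b$ be two live terms that do not collide at an unused classifier $i$. We can add $i$ to $P$, possibly multiplying $q$ by $x_i-\mu_{i,a}$ or $x_i-\mu_{i,b}$, so that one of $k_a,k_b$ can be lowered by one and $|\lambda|$ keeps at least $\tau/2$ of its value.*

*Proof.* Suppose $\operatorname{dep}V_a^{i,0}<k_a$ or $\operatorname{dep}V_b^{i,0}<k_b$. Leave $q$ unchanged. Every surviving family is replaced by its $0$-half, so the corresponding budget can be lowered.

Otherwise Lemma 1(b) gives both $\operatorname{dep}V_a^{i,1}<k_a$ and $\operatorname{dep}V_b^{i,1}<k_b$. By (3), the values of $\lambda$ on the two candidate tests differ by at least $\tau|\lambda(q)|$ in modulus. Take the test with larger $|\lambda|$. The surviving family of the corresponding term becomes its $1$-half, and no family grows. ∎

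We call this *playing $a,b$ at $i$*. We do not control which of the two budgets drops.

### 2.2. Scheduling the classifiers

Collisions could leave us with no legal play. The next lemma orders the classifiers so that none is wasted.

**Lemma 3.** *Take finitely many terms, a state with test $q$, budgets with sum $\Phi$, and a set $R$ of $\Phi-1$ unused classifiers. Assume:*

*(i) At each classifier in $R$, each term collides with at most one other.*

*(ii) Any live $u\in U$ and live $v\notin U$ are free of collision on at least $k_u+k_v-1$ members of $R$.*

*(iii) If at least three terms outside $U$ are live, then one of them has budget at least $\max_{u\in U}k_u$, and none of them has collisions on $R$ with two different members of $U$.*

*Then $q$ extends, by factors $x_i-\mu_{i,a}$ with $i\in R$, to a test $q^*$ such that*

$$\Big|\sum_ah_a(q^*)\Big|\ge(\tau/2)^{|R|}\,|\lambda(q)|.$$

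*Proof.* Assume $\lambda(q)\ne0$. We play repeatedly, deleting each used classifier from $R$. This preserves $|R|=\Phi-1$. It also keeps $\lambda\ne0$, so $U$ always has a live term. We stop when no term outside $U$ is live. The sum over all terms then equals $\lambda$, and Lemma 2 gives the bound.

It remains to find, at each earlier stage, a play that preserves (ii) and (iii) whichever budget drops. Note that $R\neq\emptyset$ at such a stage.

Call a pair $e=(u,v)$ of live terms with $u\in U$ and $v\notin U$ an *edge*. Let $X_e\subseteq R$ be its set of collisions. Condition (ii) reads

$$|X_e|\le\Phi-k_u-k_v.\tag{4}$$

Call $e$ *tight* if equality holds. Every play preserves (4) for edges that are not tight. A play preserves (4) for a tight edge $e$ if its classifier lies in $X_e$, or if the pair played is $e$ itself.

If only two terms are live, (4) gives $X_e=\emptyset$, and we play them anywhere. So assume at least three are live. Every tight edge then has $X_e\ne\emptyset$. If at least three terms outside $U$ are live, *protect* one whose budget is as in (iii). Any play that avoids the protected term preserves (iii).

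We need three facts.

1. Tight edges with a common endpoint have disjoint collision sets, by (i). Two tight edges with no common endpoint have intersecting collision sets, since the sizes add up to at least $\Phi>|R|$.
2. No $u\in U$ lies on three tight edges. Their disjoint collision sets would have total size at least $3\Phi-3k_u-(\Phi-k_u)=2(\Phi-k_u)$. By (iii), $\Phi\ge2k_u$, so this total would exceed $|R|$.
3. At most one member of $U$ lies on two tight edges. Indeed, if $(u,v)$ and $(u,v')$ are tight, disjointness gives $\Phi-k_u-k_v-k_{v'}<k_u$. Any other member of $U$ therefore has a smaller budget than $u$.

Suppose first that no two tight edges share an endpoint. There are then at most two tight edges, so some $i\in R$ lies in all their collision sets. At least three live terms are unprotected, and by (i) two of them do not collide at $i$. Play these two at $i$.

Otherwise choose a tight edge $e$ as follows.

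- If two tight edges $(u,v),(u',v)$ share their outside endpoint, then by (iii) no term is protected. By facts 2 and 3, we can name them so that $u'$ lies on no further tight edge. Take $e=(u,v)$.
- If not, two tight edges share an endpoint in $U$. Let $e$ be one of the two that avoids the protected term, if there is one.

In both cases one or two other tight edges remain. They have no endpoint in common with each other, and at least one of them touches $e$. By fact 1, some $i$ lies in all their collision sets, and this $i$ is outside $X_e$. Play $e$ at $i$. ∎

**Lemma 4.** *Suppose $L$ terms have distinct rates at every classifier, supports of depth at most $2d+1$, and $\sum_a h_a(q)=0$ for every test. Then $g_a(S)=0$ whenever at least $L(2d+1)-1$ classifiers lie outside $S$.*

*Proof.* Take $\tau$ so small that nothing collides. Let $U=\{a\}$, $P=S$ and $q=\prod_{i\in S}(x_i-\mu_{i,a})$, so that $\lambda(q)=g_a(S)$. Apply Lemma 3 with every budget equal to $2d+1$. ∎

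### 2.3. Proof of Theorem 1

Put $D=d+1$ and $N=2LD-1$. Primes mark the second evaluation, and the first is informative. We treat the prevalences and rates by induction on $d$.

It suffices to take $n=N$. Restricting to a subset of the classifiers preserves equality of frequencies and does not raise dimension. For larger $n$, apply the result to each set $\{1,\dots,N-1,i\}$ with $i\ge N$. The resulting permutations agree, because the rates of classifier 1 are distinct.

Form $2L$ terms, using $g=\phi_\ell\Gamma_{\cdot,\ell}$ for the first evaluation and $g=-\phi'_\ell\Gamma'_{\cdot,\ell}$ for the second. By (2),

$$\sum_ah_a(q)=0\quad\text{for every test }q.\tag{5}$$

Choose $\tau$ so small that colliding means having equal rates.

If both evaluations are informative, terms of the same evaluation never collide, and (i) follows. If $L=2$ and the second evaluation is arbitrary, (i) could fail only if $\mu'_{i,1}=\mu'_{i,2}=\mu_{i,\ell}$ for some $i,\ell$. This common value would be $\langle x_i\rangle=\phi_1\mu_{i,1}+\phi_2\mu_{i,2}$. But informativeness makes that average different from both $\mu_{i,1}$ and $\mu_{i,2}$. So (i) holds in all cases.

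**Prevalences.** Call two terms *partners* if they collide at all but at most $2D-1$ of the $N$ classifiers. Since $N>2(2D-1)$, condition (i) allows each term at most one partner.

Let $U$ consist of a term of the first evaluation and its partner, if it has one. A partner must belong to the second evaluation. Any $u\in U$ and $v\notin U$ are not partners, so

$$u\text{ and }v\text{ are free of collision on at least }2D\text{ of the }N\text{ classifiers.}\tag{6}$$

The last clause of (iii) holds for this $U$. It is relevant only when $|U|=2$ and $L\ge3$, and then an outside term never collides with the member of $U$ from its own evaluation.

Apply Lemma 3 with $P=\emptyset$, $q=1$ and all budgets $D$. By (5), $\lambda(1)=0$. Since $\phi_\ell\neq0$, each term of the first evaluation has a partner, and that partner has the same prevalence. Rename the labels so that partners share a label. Then $\phi_\ell=\phi'_\ell$ for all $\ell$.

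**Rates.** Fix $i$ and $\ell$, and let $U$ be the partners with label $\ell$. Singleton correlations vanish, so for every $c$,

$$\lambda(x_i-c)=\phi_\ell(\mu_{i,\ell}-\mu'_{i,\ell}).\tag{7}$$

*Case 1: some term $a$ has $\operatorname{dep}\mathcal S_a^{i,1}\le D-1$.* This always happens when $d=0$. Start from $P=\{i\}$ and $q=x_i-\mu_{i,a}$. Give $a$ budget $D-1$ and every other term budget $D$. Then $\Phi=N$, and the other $N-1$ classifiers serve as $R$. Condition (ii) follows from (6). Condition (iii) holds because some outside term has budget $D$. Lemma 3 and (5) show that (7) vanishes.

*Case 2: every term has $\operatorname{dep}\mathcal S_a^{i,1}=D$.* By Lemma 1(b), every $\mathcal S_a^{i,0}$ has depth at most $D-1$. Dropping classifier $i$ therefore leaves evaluations of dimension at most $d-1$ on $N-1\ge 2Ld-1$ classifiers. By induction, their rates agree under some permutation. Terms matched by this permutation differ at no classifier other than $i$, so they are partners. Hence $\mu_{j,y}=\mu'_{j,y}$ for every $j\neq i$ and every label $y$.

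On these $N-1$ classifiers, form $L$ new terms with the common rates and

$$g_y(T)=\phi_y\big(\Gamma_{T\cup\{i\},y}+\mu_{i,y}\Gamma_{T,y}-\Gamma'_{T\cup\{i\},y}-\mu'_{i,y}\Gamma'_{T,y}\big).$$

By (2), their values on a test $q$ sum to $\langle x_iq\rangle-\langle x_iq\rangle'=0$. The support of $g_y$ lies in the union of the two patterns of $y$, with $i$ deleted from each member. Both patterns contain $\emptyset$, so Lemma 1 bounds the depth of this support by $2D-1=2d+1$.

Since $N-1\ge L(2d+1)-1$, Lemma 4 gives $g_\ell(\emptyset)=0$. This says again that (7) vanishes, and the induction is complete.

**Correlations.** Return to all $n$ classifiers. Form $L$ terms with the common rates and $g_\ell(S)=\phi_\ell(\Gamma_{S,\ell}-\Gamma'_{S,\ell})$. Their values sum to zero on every test, and their supports have depth at most $2d+1$ by Lemma 1(c). Lemma 4 gives $\Gamma_{S,\ell}=\Gamma'_{S,\ell}$ whenever $n-|S|\ge L(2d+1)-1$. ∎

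### 2.4. Noisy frequencies and small residual correlations

Sample correlations are seldom exactly zero. With one more classifier, the dimension bound is needed only for the large ones.

**Theorem 2.** *Let $n\ge m:=2L(d+1)$ and $0\le\eta<1$. Take two evaluations with nonnegative prevalences and rates in $[0,1]$. Suppose that:*

- *within each evaluation, the rates of each classifier are at least $\gamma>0$ apart;*
- *in each evaluation, every family $\{S:|\Gamma_{S,\ell}|>\eta\}$ has Littlestone dimension at most $d$;*
- *their moments $\langle\prod_{i\in Q}x_i\rangle$ differ by at most $\varepsilon$ for all $|Q|\le m$.*

*Put $E=(8/\gamma)^m(\varepsilon+2\eta)$. If $E<\min_\ell\phi_\ell$, then after a permutation of the labels,*

$$|\phi_\ell-\phi'_\ell|\le E,\qquad|\mu_{i,\ell}-\mu'_{i,\ell}|\le E/\phi_\ell\qquad\text{for all }i,\ell.$$

*Proof.* Replace the correlations of modulus at most $\eta$ by zero, and form $2L$ terms as before. Consider a test with at most $m$ factors and all $c_i\in[0,1]$. The absolute values of its coefficients sum to at most $2^m$. By (2), the replacement changes its average in each evaluation by at most $2^m\eta$. Hence

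$$\Big|\sum_ah_a(q)\Big|\le2^m(\varepsilon+2\eta).\tag{8}$$

Take $\tau=\gamma/2$. Terms of the same evaluation never collide, and the triangle inequality gives (i). Define partners using the first $N=m-1$ classifiers, and choose $U$ as in Section 2.3. Statement (6) and the last clause of (iii) hold as before.

Lemma 3, started from $q=1$ with all budgets $d+1$, combines with (8) to give

$$|\lambda(1)|\le(4/\gamma)^N2^m(\varepsilon+2\eta)\le E.$$

Since $E<\phi_\ell$, every term of the first evaluation has a partner. After renaming, $|\phi_\ell-\phi'_\ell|\le E$.

Now fix $i$ and $\ell$. Choose a set $R$ of $N$ classifiers that avoids $i$ and contains $[N]\setminus\{i\}$. By (6), condition (ii) holds on $R$ with all budgets $d+1$. Start Lemma 3 from $P=\{i\}$ and $q=x_i-\mu'_{i,\ell}$, for which $\lambda(q)=\phi_\ell(\mu_{i,\ell}-\mu'_{i,\ell})$. The final test has at most $m$ factors, so (8) gives $|\lambda(q)|\le E$. ∎

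This yields a sample size bound. Draw $M$ items independently from a $\gamma$-separated population of dimension at most $d$, with prevalences at least $p$. Given $0<\xi<1$, put $\varepsilon=p\xi(\gamma/8)^m$. By Hoeffding's inequality and a union bound,

$$M\ge2\varepsilon^{-2}\log\big(2(n+1)^m/\delta\big)$$

items estimate all moments of order at most $m$ within $\varepsilon/2$, with probability at least $1-\delta$.

On that event, take any $\gamma$-separated population of dimension at most $d$ that fits the empirical moments within $\varepsilon/2$. The true population is one. By Theorem 2, all its prevalences and rates are correct within $\xi$, up to relabelling. For fixed $L$ and $\gamma$, with $K$ correlations per label, the required $M$ is polynomial in $K$ and logarithmic in $n$.

### 2.5. How many classifiers are necessary

**Theorem 3.** *In each case below there are two finite labelled samples with informative ground truths and identical voting counts.*

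*(a) Let $L=2$, $d\ge1$, $r\ge1$ and $n=4d+r$. Both samples have dimension at most $d$. For $r=1$, no relabelling makes their accuracies agree. For $r\ge2$, their accuracies agree but a correlation of order $r$ differs.*

*(b) Let $L=2$, $j\ge1$ and $n=4j$. Both samples have fewer than $(3j+1)2^j$ nonzero correlations per label, and no relabelling makes their accuracies agree.*

*(c) Let $L\ge2$, $d\ge2$ and $n=2L(d-1)+1$. Both samples have dimension at most $d$. Their prevalences can be any two prescribed positive rational probability vectors.*

The proof occupies Section 3. Table 1 combines Theorems 1 and 3.

| labels | restriction | to be determined | classifiers needed |
|---|---|---|---|
| 2 | dimension at most $d$, $d\ge1$ | prevalence, accuracies, correlations up to order $r\ge2$ | exactly $4d+r+1$ |
| 2 | dimension at most $d$, $d\ge1$ | prevalence, accuracies | $4d+2$ or $4d+3$ |
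| 2 | at most $K$ correlations per label | prevalence, accuracies | $4\log_2K+O(\log\log K)$ |
| $L$ | dimension at most $d$, $d\ge2$ | prevalences, rates | between $2L(d-1)+2$ and $2L(d+1)-1$ |

*Table 1. The least ensemble size from which the listed statistics are always determined, up to relabelling.*

## 3. Exemplar ensembles

We compute in $\mathbb Q[t_1,\dots,t_n]/(t_1^2,\dots,t_n^2)$. Write $t_S=\prod_{i\in S}t_i$, $s_A=\sum_{i\in A}t_i$ and $s=s_{[n]}$. Then $e^{s_A}=\sum_{T\subseteq A}t_T$. Equation (2) becomes

$$\sum_Q\Big\langle\prod_{i\in Q}x_i\Big\rangle t_Q=\sum_\ell\phi_\ell F_\ell,\qquad F_\ell=e^{\mu_\ell\cdot t}G_\ell,\qquad G_\ell=\sum_S\Gamma_{S,\ell}\,t_S.\tag{9}$$

Conversely, any $F_\ell$ with constant term 1 defines rates and correlations. The rates are its linear coefficients, and $G_\ell=e^{-\mu_\ell\cdot t}F_\ell$.

It is enough to find two rational evaluations with positive prevalences and the same sum (9). To turn them into samples, replace each $\mu_{i,\ell}$ by $\frac12+\kappa\mu_{i,\ell}$ and each $\Gamma_{S,\ell}$ by $\kappa^{|S|}\Gamma_{S,\ell}$, where $\kappa>0$ is rational. This sends $F_\ell(t)$ to $e^{s/2}F_\ell(\kappa t)$. It therefore preserves equality of frequencies, as well as the patterns, informativeness and every disagreement between the evaluations.

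As $\kappa\to0$, each $p_\ell(x)$ in (1) tends to $2^{-n}$. So for small $\kappa$, all the numbers $\phi_\ell p_\ell(x)$ in both evaluations are positive rationals. Multiplying by a common denominator gives two tables of integer counts by true label, with the same voting totals.

### 3.1. The hidden correlation exemplar

We prove (a). Partition the classifiers into $S,A,B$ with $|S|=r$ and $|A|=|B|=2d$. Split

$$e^{s_A}=\mathrm{lo}_A+\mathrm{hi}_A,\qquad e^{-s_B}=\mathrm{lo}_B+\mathrm{hi}_B,$$

where $\mathrm{lo}$ collects the monomials of degree at most $d$. Take all prevalences equal to $\frac12$, and set

$$\begin{aligned}F_\alpha&=1-t_S\,\mathrm{hi}_A,&F_\beta&=e^s(1+t_S\,\mathrm{hi}_B),\\F'_\alpha&=1+t_S\,\mathrm{lo}_A,&F'_\beta&=e^s(1-t_S\,\mathrm{lo}_B).\end{aligned}$$

Since $t_Se^{s_S}=t_S$, we have $F'_\alpha-F_\alpha=t_Se^{s_A}=F_\beta-F'_\beta$. So the frequencies agree.

If $r\ge2$, both evaluations have all $\alpha$ rates $0$ and all $\beta$ rates $1$. However, $\Gamma_{S,\alpha}=0$ and $\Gamma'_{S,\alpha}=1$.

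If $r=1$, the second evaluation exchanges the two rates of the classifier in $S$ and keeps all the others. This is not a relabelling. In this case $G'_\alpha=1+t_S(\mathrm{lo}_A-1)$ and $G'_\beta=1-t_S(\mathrm{lo}_B-1)$.

In either case, each pattern lies in one of the following families or its analogue for $B$:

$$\mathcal H=\{\emptyset\}\cup\{S\cup T:T\subseteq A,\ |T|>d\},\qquad\mathcal L=\{\emptyset\}\cup\{S\cup T:T\subseteq A,\ |T|\le d\}.$$

A tree shattered by $\mathcal H\setminus\{\emptyset\}$ uses only classifiers in $A$. Each member omits at most $d-1$ of them, so the leftmost path bounds the height by $d-1$. Lemma 1(c) gives $\operatorname{Ldim}\mathcal H\le d$.

Suppose $\mathcal L$ shatters a tree of height $d+1\ge2$. A path that turns left at a classifier of $S$ can be realized only by $\emptyset$, so it cannot turn right anywhere. If the rightmost path met a classifier of $S$, some path would turn left there and right elsewhere. Hence the rightmost path uses $d+1$ classifiers of $A$. No member contains that many, so $\operatorname{Ldim}\mathcal L\le d$. This proves (a).

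### 3.2. The sparse exemplar

We prove (b). Split the classifiers into four blocks of size $j$, with variable sums $s_1,\dots,s_4$. Take all prevalences equal to $\frac12$, put $W=(s_1+s_2)e^{s_1+s_2+s_3}$, and set

$$F_\alpha=e^{s_1}(1-s_1),\quad F'_\beta=e^{s_1+s_3+s_4}(1-s_1),\quad F'_\alpha=F_\alpha+W,\quad F_\beta=F'_\beta+W.$$

Then $F_\alpha+F_\beta=F'_\alpha+F'_\beta$. The linear parts are $0$ and $s$ in the first evaluation, and $s_1+s_2$ and $s_3+s_4$ in the second. So both evaluations are informative, and no relabelling matches their rates. Their correlations are given by

$$\begin{aligned}G_\alpha=G'_\beta&=e^{s_1}(1-s_1),\\G'_\alpha&=e^{-s_2}(1-s_1)+(s_1+s_2)e^{s_3},\\G_\beta&=e^{-s_2}(1-s_1)+(s_1+s_2)e^{-s_4}.\end{aligned}$$

Each has at most $(j+1)2^j+2j\,2^j=(3j+1)2^j$ monomials, including the constant. This proves (b).

The largest $j$ with $(3j+1)2^j\le K$ is $\log_2K-\log_2\log_2K+O(1)$. This gives the lower bound in the third row of Table 1.

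### 3.3. The hidden prevalence exemplar

We prove (c). Let $w_1,\dots,w_{2L}$ be the first prevalence vector followed by the negative of the second, so $\sum_aw_a=0$. The hyperplane $\sum_aw_az_a=0$ is not of the form $z_a=z_b$. It therefore contains a rational point with distinct coordinates. For this point,

$$\sum_aw_ae^{z_au}=u^2\rho(u)$$

with $\rho$ a rational power series.

The $2L(d-1)=n-1$ functions $u^je^{z_au}$, $0\le j\le d-2$, form a basis of solutions of a constant-coefficient differential equation of order $n-1$. Their Taylor expansions are therefore a basis of $\mathbb Q[u]/(u^{n-1})$. Choose rational polynomials $b_a$ of degree at most $d-2$ with

$$\sum_aw_ab_a(u)e^{z_au}\equiv-\rho(u)\pmod{u^{n-1}}.$$

Substitute $u=s$ and use $s^{n+1}=0$. This gives

$$\sum_aw_ae^{z_as}\big(1+s^2b_a(s)\big)=0.$$

Thus the rates $\mu_{i,a}=z_a$ and the polynomials $G_a=1+s^2b_a(s)$ define two informative evaluations with equal frequencies. Their correlations have order at most $d$, so Lemma 1(a) bounds their dimension by $d$. This proves (c) and completes Theorem 3. ∎

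## 4. Comparison with earlier work

### 4.1. The source, and Corrada-Emmanuel et al. (2020)

The solution for independent trios goes back to latent structure analysis (Lazarsfeld and Henry, 1968). Its formulation in sample statistics appears in the source, in Corrada-Emmanuel et al. (2020), and in Corrada-Emmanuel (2024). These three works solve the system with every correlation set to zero, and use an irrational solution as a warning of dependence. Theorem 1 determines the statistics when dependence is present.

The source also asks how large an ensemble must be to measure a pair correlation. For unknown patterns of dimension at most $d$, with $d\ge1$, the answer is $4d+3$.

### 4.2. Tahmasebi, Motahari and Maddah-Ali (2018); Gordon, Jahn, Mazaheri, Rabani and Schulman (2023)

For conditionally independent variables, identifiability can be derived from the theorem of Kruskal (1977), as in Allman et al. (2009). The sharp count is $2L-1$ separated variables (Tahmasebi et al.). Gordon et al. attain it with sample size $(1/\gamma)^{O(L)}$. Our bounds reduce to this count and this order of growth at $d=0$.

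The idea of using products of linear factors to cancel mixture components belongs to this literature, and Gordon et al. use such products quantitatively. For $d=0$ their result is stronger than ours in three respects. It comes with an efficient algorithm, it gives stability at $2L-1$ variables, and it allows an unseparated competing model for every $L$.

For exchangeable votes with correlations of bounded order, the count $2L(d+1)-1$ is that of Hermite interpolation. Compare the strong identifiability of binomial mixtures in Manole and Khalili (2020). Theorem 1 attains the same count with unequal classifiers and with unknown patterns of unbounded order.

### 4.3. Jaffe et al. (2016) and other dependence models

Jaffe et al. treat classifiers that fall into conditionally independent groups, and Lee and Gu (2026) use a shared block structure. Stanghellini and Vantaggi (2013) study local identifiability for a given dependence graph, while Varma et al. (2019) learn a sparse graph. Each of these relies on some conditional independence. Explicit higher-order dependence terms are also used to model diagnostic tests (Wang et al., 2017). We know of no earlier global uniqueness theorem for unknown patterns of correlations of arbitrary order.

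Our hypothesis and the graphical ones do not contain each other. Dimension 2 already allows every pair to be correlated. On the other hand, many independent groups with internal correlation have large dimension, because centered moments multiply across groups.

### 4.4. Littlestone (1988); Chang and Fang (2025)

Lemma 1(b) is the principle behind Littlestone's optimal online learner, and the rest of Lemma 1 consists of elementary facts about his dimension. Chang and Fang prove a related uncertainty principle: for a nonzero function on the $n$-cube, its degree and the VC dimension of its support sum to at least $n$. Lemma 3 is a statement in the same spirit for many expansions at once, around centers that may partly coincide.

Three questions remain open here. We do not know whether $4d+2$ classifiers determine the prevalence and accuracies alone when $d\ge1$. For $L\ge3$, we have not removed informativeness of the competing evaluation. Finally, our results bound the numbers of classifiers and items required, but they do not give an efficient algorithm for finding the solution.

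## References

Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

Anonymous. Supplement: Algebraic ground truth inference for possibly independent binary classifiers via data moments. Manuscript.

Bahadur, R. R. A representation of the joint distribution of responses to $n$ dichotomous items. In *Studies in Item Analysis and Prediction*. Stanford University Press, 1961.

Chang, F. and Fang, Y. VC-dimension vs degree: An uncertainty principle for Boolean functions. arXiv:2510.13705, 2025.

Corrada-Emmanuel, A. Algebraic evaluation theorems. arXiv:2412.16238, 2024.

Corrada-Emmanuel, A., Pantridge, E., Zahrebelski, E., Chaganti, A., and Simeonov, S. Independence tests without ground truth for noisy learners. arXiv:2010.15662, 2020.

Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. J. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

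Jaffe, A., Fetaya, E., Nadler, B., Jiang, T., and Kluger, Y. Unsupervised ensemble learning with dependent classifiers. In *AISTATS*, pp. 351–360, 2016.

Kruskal, J. B. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138, 1977.

Lazarsfeld, P. F. and Henry, N. W. *Latent Structure Analysis*. Houghton Mifflin, 1968.

Lee, S. and Gu, Y. Beyond local independence: High-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

Manole, T. and Khalili, A. Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. arXiv:2005.11641, 2020.

Stanghellini, E. and Vantaggi, B. Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli*, 19, 2013.

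Tahmasebi, B., Motahari, S. A., and Maddah-Ali, M. A. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.

Varma, P., Sala, F., He, A., Ratner, A., and Ré, C. Learning dependency structures for weak supervision models. In *ICML*, 2019.

Wang, Z., Dendukuri, N., Zar, H. J., and Joseph, L. Modeling conditional dependence among multiple diagnostic tests. *Statistics in Medicine*, 2017. doi:10.1002/sim.7449.
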